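# Adaptive versus Fixed Tuning in Sequential Monte Carlo: A Comparison Uniform over All Integrands at Resampling Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbst and Schorfheide (2013) show that tuning the mutation step of a sequential Monte Carlo (SMC) sampler on its own particles preserves the Gaussian limit of each sufficiently regular moment estimate. We prove a finite-sample comparison that places no condition on the integrand. Suppose that the likelihood is bounded, the number of stages is fixed, and the kernels satisfy a domination condition and a weak Lipschitz condition. Compare the adaptive sampler with one that has fixed tuning parameters and a fixed resampling schedule. At a resampling stage, the laws of their $N$-particle estimates differ in Kolmogorov distance by at most $C(\varepsilon+1/N)(\log N)^\kappa$, plus the probability that a tuning error exceeds $\varepsilon$ or the schedules differ. The bound is uniform over all measurable integrands and is optimal up to the logarithmic factor. For the full random-block, mixture-proposal algorithm of Herbst and Schorfheide it gives the rate $N^{-1/2+o(1)}$, provided that the prior has six moments and no limiting effective sample size equals the resampling threshold.

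JEL CLASSIFICATION: C11, C15

KEY WORDS: Adaptive Algorithms, Bayesian Analysis, Concentration Functions, Sequential Monte Carlo

## 1 Introduction

Sequential Monte Carlo (SMC) samplers are a standard tool for exploring irregular posterior distributions, including those of dynamic stochastic general equilibrium (DSGE) models. In practice their proposal distributions are fitted to the current particles. The same draws then serve both for tuning and for estimation, and it is natural to ask how this changes the distribution of the output.

Theorem 4 of Herbst and Schorfheide (2013), hereafter HS, gives an asymptotic answer. Fix an integrand $h$ with more than two prior moments. If the tuning parameter is $\sqrt N$-consistent and the action of the kernel on $h$ and $h^2$ has bounded second derivatives in that parameter, then adaptation does not change the limiting normal law. HS verify these conditions for a single random-walk step with one block and no mixture.

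This answer gives no rate. It also does not apply directly to much of what is reported from a run, such as credible-interval endpoints, density estimates with shrinking bandwidth, and means of heavy-tailed transformations. For these quantities the integrand changes with $N$ or lacks moments, and the limit law need not be normal.

We make three contributions. First, for a bounded likelihood, a fixed number of stages, and kernels satisfying Assumption 2 below, we prove that at every resampling stage

$$
\sup_{h\text{ measurable}}\ \sup_{x\in\mathbb R}\big|\mathbb P(\bar h\le x)-\mathbb P^\circ(\bar h\le x)\big|\le C(\varepsilon+N^{-1})(\log N)^\kappa+\beta_N(\varepsilon).
$$

Here $\mathbb P^\circ$ refers to the non-adaptive sampler, and $\beta_N(\varepsilon)$ is the probability that a tuning error exceeds $\varepsilon$ or a resampling decision differs. At the remaining stages we obtain equality of limit laws for square-integrable $h$. In both results a polylogarithmic rate of consistency can replace the $\sqrt N$ rate.

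Second, we verify the conditions for the complete HS algorithm, with random blocks, mixture proposals, several Metropolis–Hastings (MH) steps, acceptance-rate scaling, and resampling triggered by the effective sample size (ESS). This requires more than two prior moments and no ties at the ESS threshold. Six moments give the rate $N^{-1/2+o(1)}$. The likelihood need not be continuous.

Third, we show that under our general assumptions the bound is optimal up to logarithms, that it has no total variation analogue, and that the restriction to resampling stages cannot be dropped.

Several lines of earlier work are relevant. Central limit theorems for fixed kernels are given by Chopin (2004) and Del Moral (2004). The closest results to ours are those of Beskos, Jasra, Kantas, and Thiery (2016) and Du and Guyader (2021). They prove that adaptation preserves the asymptotic variance for each fixed bounded integrand, assuming bounded tuning statistics and a uniform first-order expansion of the kernel. They also allow adaptive weights, which we do not. The cancellation that we exploit, namely that all the kernels share an invariant distribution, comes from HS and from these papers. The comparison of adaptive resampling with a deterministic schedule follows Del Moral, Doucet, and Jasra (2012).

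Among quantitative results, Del Moral and Tindel (2005) prove a Berry–Esseen theorem for bounded integrands in a fixed Feynman–Kac model. Giraud and Del Moral (2017), Le Fay, Chopin, and Vihola (2026), and Del Moral and Gerber (2026) bound the size of the particle error in various settings. We are not aware of an earlier comparison of adaptive and non-adaptive sampling laws that is uniform in the integrand.

To obtain uniformity we use an idea from Arak's work on Kolmogorov's uniform limit theorem; see Arak and Zaitsev (1986) and Götze, Eliseeva, and Zaitsev (2015). Either a sum is well spread out, or almost all of its terms lie near a generalized arithmetic progression of small rank. We prove the version that we need by a greedy argument of the kind used by Tao and Vu (2009).

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the theorems, Section 5 gives consequences and counterexamples, and Section 6 concludes. The theorems are proved in the Appendix.

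## 2 Sequential Monte Carlo Methods

Let $p(\theta)$ be a prior density on $\Theta\subset\mathbb R^k$ and let $p(Y|\theta)$ be the likelihood. Fix $0=\phi_1\le\dots\le\phi_T=1$. With the convention $0^0=1$, the bridge densities and incremental weights are

$$
\pi_n(\theta)=\frac{p(Y|\theta)^{\phi_n}p(\theta)}{Z_n},\qquad v_n(\theta)=\frac{Z_{n-1}}{Z_n}\,p(Y|\theta)^{\phi_n-\phi_{n-1}}.
$$

The normalizing constants $Z_n$ cancel from everything that the algorithm computes.

We write $\mu f$ or $\mu(f)$ for $\int f\,d\mu$, and $Kf(\theta)$ for $\int K(\theta,dy)f(y)$. Thus $\pi_{n-1}(v_nf)=\pi_nf$. The identity kernel is $I$. Inequalities between kernels are meant for every starting point and every Borel set. All functions and families of kernels are jointly measurable in their arguments.

## 3 An Adaptive SMC Algorithm

Section 3.1 describes a general sampler. Sections 3.2 and 3.3 specialize it to the algorithm of HS.

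### 3.1 The Basic Algorithm

Let $K_{n,z}$ be Markov kernels indexed by a tuning parameter $z$ in a subset of $\mathbb R^d$. Let $\mathcal F_n$ be the history of the run through stage $n$.

**Algorithm 1.**

1. **Initialization.** Draw $\theta_1^1,\dots,\theta_1^N$ independently from the prior and set $w_1^i=1$.

2. **Recursion.** For $n=2,\dots,T$, compute a tuning parameter $\hat\zeta_n$ and a decision $\rho_n\in\{0,1\}$ as functions of the history $\mathcal F_{n-1}$. Then perform the following steps.

   (a) **Correction.** Set $\tilde w_n^i=w_{n-1}^iv_n(\theta_{n-1}^i)$.

   (b) **Selection.** If $\rho_n=1$, draw the $\hat\theta_n^i$ independently from the points $\theta_{n-1}^j$, with probabilities proportional to $\tilde w_n^j$, and set $w_n^i=1$. Otherwise set $\hat\theta_n^i=\theta_{n-1}^i$ and $w_n^i=\tilde w_n^i$.

   (c) **Mutation.** Draw $\theta_n^i\sim K_{n,\hat\zeta_n}(\hat\theta_n^i,\cdot)$ independently.

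3. **Output.** Estimate $\pi_nh$ by $\bar h_{n,N}=\sum_iw_n^ih(\theta_n^i)\big/\sum_iw_n^i$.

Any fixed convention may be used when a step is undefined, for example when all weights vanish.

The *benchmark* is Algorithm 1 with deterministic parameters $\zeta_n$ and a deterministic set $\mathcal R\subset\{2,\dots,T\}$ of resampling stages. We write $\mathbb P^\circ$ and $\mathbb E^\circ$ for its law and expectation. For the adaptive sampler, define

$$
\beta_N(\varepsilon)=\mathbb P\big(|\hat\zeta_n-\zeta_n|>\varepsilon\ \text{ or }\ \rho_n\ne1\{n\in\mathcal R\}\ \text{ for some }n\big).
$$

### 3.2 The Mutation Kernel

HS take $z=(c,\theta^*,\operatorname{vech}\Sigma^*)$. At each stage the coordinates are partitioned at random into blocks. The partition is shared by all particles and drawn independently of them. We condition on these partitions throughout.

The kernel consists of $M$ sweeps through the blocks. From the current point $x$, block $b$ is updated by an MH step with target $\pi_n$ and proposal

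$$
\alpha\,\mathcal N(x_b,c^2\Sigma_b^*)+\frac{1-\alpha}2\,\mathcal N(x_b,c^2\operatorname{diag}\Sigma_b^*)+\frac{1-\alpha}2\,\mathcal N(\theta_b^*,c^2\Sigma_b^*),\tag{1}
$$

where $\alpha\in[0,1]$ is fixed. If $\pi_n(x)=0$, we accept a proposal $y$ exactly when $\pi_n(y)>0$.

### 3.3 Adaptation and Its Limit

The parameters $\theta^*$ and $\Sigma^*$ are set to the mean and covariance of the weighted sample $(\theta_{n-1}^i,\tilde w_n^i)$. The scale starts at a given $\hat c_2=c_2>0$ and follows $\hat c_{n+1}=\hat c_n\chi(\hat R_n)$. Here $\hat R_n$ is the fraction of proposals rejected at stage $n$, and $\chi$ is positive and Lipschitz. Resampling takes place when

$$
ESS_n=\Big(\sum_i\tilde w_n^i\Big)^2\Big/\sum_i(\tilde w_n^i)^2<N/2.
$$

We also allow resampling to be compulsory at stages chosen in advance, such as the last one.

The corresponding benchmark is defined recursively through a single weighted particle. Let $X_1\sim\pi_1$, $W_1=1$, and $\tilde W_n=W_{n-1}v_n(X_{n-1})$. Put $n$ in $\mathcal R$ if resampling at $n$ is compulsory or $\mathbb E\tilde W_n^2>2$. In that case restart the particle from $\pi_n$ with $W_n=1$. Otherwise leave it at $X_{n-1}$ with $W_n=\tilde W_n$. Obtain $X_n$ by mutation with

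$$
\zeta_n=\big(c_n,\ \mathbb E_{\pi_n}[\theta],\ \operatorname{vech}\mathbb V_{\pi_n}[\theta]\big),
$$

and set $c_{n+1}=c_n\chi(R_n)$, where $R_n$ is this particle's expected fraction of rejections.

## 4 Theoretical Properties

Theorems 1 and 2 concern the general sampler. Theorem 3 verifies their conditions for the HS algorithm. Our assumption on the model is the one used by HS.

**Assumption 1.** *The prior is proper, the likelihood is bounded, and $Z_T>0$.*

**Assumption 2.** *For each $n\ge2$ there are a ball $U_n$ of positive radius centered at $\zeta_n$, a $\pi_n$-invariant Markov kernel $\bar K_n$, nonnegative kernels $E_{n,u}$ for $u\ge1$, and constants $C_0,c_0>0$ such that, for all $z,z'\in U_n$ and $u\ge1$:*

*(i) $\pi_nK_{n,z}=\pi_n$ and $K_{n,z}\le C_0\bar K_n$;*

*(ii) $|K_{n,z}-K_{n,z'}|\le C_0u|z-z'|\bar K_n+E_{n,u}$ and $\pi_nE_{n,u}1\le C_0e^{-c_0u}$.*

Part (ii) is a Lipschitz condition that tolerates an exponentially small exceptional mass. The exception accommodates the independence component of (1). Assumption 2 is not formally nested with the differentiability condition of HS. It involves neither derivatives nor the integrand.

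We measure the effect of adaptation by

$$
\Delta_{n,N}=\sup_{h:\Theta\to\mathbb R}\ \sup_{x\in\mathbb R}\big|\mathbb P(\bar h_{n,N}\le x)-\mathbb P^\circ(\bar h_{n,N}\le x)\big|,
$$

and we put $\kappa=6+\tfrac32|\mathcal R|$.

**Theorem 1 [Uniform Comparison].** *Under Assumptions 1 and 2 there is a constant $C$ such that, for all $n\in\mathcal R$, $N\ge3$, and $\varepsilon\ge0$,*

$$
\Delta_{n,N}\le C(\varepsilon+N^{-1})(\log N)^\kappa+\beta_N(\varepsilon).\tag{2}
$$

*The constant depends on the bridge distributions, the kernels, and the benchmark. It does not depend on the rules that produce $\hat\zeta_n$ and $\rho_n$.*

In particular, $\Delta_{n,N}\to0$ if

$$
\hat\zeta_j-\zeta_j=o_p\big((\log N)^{-\kappa}\big)\quad\text{and}\quad\mathbb P(\rho_j\ne1\{j\in\mathcal R\})\to0\quad\text{for all }j.\tag{3}
$$

The theorem applies to the final output whenever the last stage resamples. It also applies to equally weighted draws obtained by resampling after the run, because this amounts to an extra stage with $v=1$ and $K=I$.

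A tuning error of size $\varepsilon$ can alter about $N\varepsilon$ particles, so (2) does not come from making the two runs coincide. The proof first compares expectations of products $\prod_ig(\theta_n^i)$, where invariance of $\pi_n$ cancels the leading effect of the error. It then shows that, for any $h$, the indicator of $\{\bar h_{n,N}\le x\}$ is close to a mixture of such products with total weight $O((\log N)^3)$.

The next theorem covers weighted output as well.

**Theorem 2 [Arbitrary Stages].** *Under Assumptions 1 and 2, for every $A>0$ there is a constant $C$ with the following property. For all $n\le T$, $N\ge3$, $\varepsilon\ge0$, and all real $h$ with $\pi_nh=0$ and $\pi_nh^2\le A$,*

$$
\big|\mathbb Ee^{\mathrm i\sqrt N\bar h_{n,N}}-\mathbb E^\circ e^{\mathrm i\sqrt N\bar h_{n,N}}\big|\le C(\varepsilon+N^{-1/2})(\log N)^\kappa+C\pi_n\big(h^21\{|h|>\sqrt N\}\big)+2\beta_N(\varepsilon).
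$$

Apply this to $t(h-\pi_nh)$ for each real $t$. Under (3), and for every $h\in L^2(\pi_n)$, any limit law of $\sqrt N(\bar h_{n,N}-\pi_nh)$ is then the same for both samplers. This is the conclusion of Theorem 4 in HS.

**Theorem 3 [The HS Algorithm].** *Consider the sampler and benchmark of Sections 3.2 and 3.3, with any $M$, any number of blocks, and any $\alpha\in[0,1]$. Suppose that Assumption 1 holds, that $\int|\theta|^mp(\theta)d\theta<\infty$ for some $m\in(2,6]$, and that $\mathbb E\tilde W_n^2\ne2$ at every stage governed by the ESS rule. Put $a=(m-2)/(m+2)$. Then Assumption 2 holds, and there is a constant $C$ such that, for $N\ge3$,*

$$
\beta_N(CN^{-a}\log N)\le CN^{-a},\qquad\Delta_{n,N}\le CN^{-a}(\log N)^{\kappa+1}\quad(n\in\mathcal R).
$$

*The same bounds hold for the sampler that keeps the ESS rule but uses $\hat\zeta_n=\zeta_n$.*

For $m=6$ we have $a=1/2$. By the last sentence and the triangle inequality, the non-adaptive sampler in the comparison may itself use the ESS rule, as it does in HS. There are only finitely many sequences of partitions. Hence, if the no-tie condition holds for each of them and resampling at $T$ is compulsory, the bound on $\Delta_{T,N}$ also holds without conditioning.

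## 5 Applications

We first transfer distributional results from the benchmark to the adaptive sampler. We then use two stylized models to examine the limits of Theorem 1.

### 5.1 Limit Laws and Posterior Quantiles

Suppose that Assumptions 1 and 2 and condition (3) hold, and let $n\in\mathcal R$. Take any integrands $h_N$ and any constants $a_N>0$ and $b_N$. Kolmogorov distance is unchanged by centering and scaling. Therefore $a_N(\overline{(h_N)}_{n,N}-b_N)$ converges in distribution under the adaptive sampler if and only if it does so under the benchmark, and the limits agree. The Cramér–Wold device extends this to vectors. The statement includes kernel density estimates with any deterministic bandwidth, probabilities of sets that shrink with $N$, and integrands with no mean.

Next let $g_{(j)}$ be the $j$-th smallest of $g(\theta_n^1),\dots,g(\theta_n^N)$, and suppose that resampling at $n$ is compulsory. Then $g_{(j)}\le x$ exactly when the particle average of $1\{g\le x\}$ is at least $j/N$. Hence

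$$
\sup_g\ \max_{1\le j\le N}\ \sup_x\big|\mathbb P(g_{(j)}\le x)-\mathbb P^\circ(g_{(j)}\le x)\big|\le\Delta_{n,N}.
$$

This covers all quantiles, including the extremes, without any assumption on the posterior law of $g(\theta)$.

### 5.2 A Stylized Model with Resampling

Let the prior be uniform on $[-1,1]$ and the likelihood constant. Take $T=2$, $\mathcal R=\{2\}$, and

$$
K_z=(1-z)I+z\Pi,\qquad z\in[0,1],\qquad\zeta=1/2,
$$

where $\Pi$ draws afresh from $\pi_2$. Assumption 2 holds with $\bar K=K_{1/2}$ and $E=0$.

**The rate.** Let $N$ be large and odd, $h=\operatorname{sgn}$, and $H=\bar h_{1,N}$. Given the first stage, the number of positive particles at stage 2 is binomial with success probability $s=\frac12+\frac12(1-\hat\zeta)H$. The probability that it exceeds $N/2$ has derivative

$$
N\binom{N-1}{(N-1)/2}[s(1-s)]^{(N-1)/2}
$$

in $s$. This is nonnegative, and it is at least $c\sqrt N$ for some $c>0$ when $|s-\frac12|\le N^{-1/2}$.

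For $\varepsilon\le1/4$, the rule $\hat\zeta=\frac12-\varepsilon\operatorname{sgn}H$ raises $s$ by $\varepsilon|H|/2$ relative to the benchmark. The event $1\le\sqrt N|H|\le2$ has probability bounded away from zero. Thus $\Delta_{2,N}\ge c'\varepsilon$ for some $c'>0$, although $\beta_N(\varepsilon)=0$.

Similarly, the rule $\hat\zeta=(1-H)/2$, which is an ordinary sample mean, raises $s$ by $H^2/4$. It gives $\Delta_{2,N}\ge c'N^{-1/2}$, while Theorem 1 and Hoeffding's inequality give $\Delta_{2,N}\le N^{-1/2+o(1)}$.

**Total variation.** Let $D$ be the number of distinct particles at stage 2. Given the first stage and $\hat\zeta=z$, its mean is

$$
N\big[z+1-(1-(1-z)/N)^N\big].
$$

The derivative of this mean is at least $cN$ for $z\le3/4$. The conditional variance is at most $N$ by the Efron–Stein inequality. Under the first rule, Chebyshev's inequality therefore shows that the two laws of $D$ are at total variation distance at least $1-C/(N\varepsilon^2)$.

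With $\varepsilon=N^{-1/2}\log N$, the two particle clouds can thus be told apart with probability tending to one, although $\Delta_{2,N}\le N^{-1/2+o(1)}$.

### 5.3 A Stylized Model without Resampling

Let the prior be uniform on $[0,1]$ and the likelihood $v(\theta)=\frac12+\theta$. Take $T=2$, $\mathcal R=\emptyset$, $K_z=(1-|z|)I+|z|\Pi$, $\zeta=0$, and $\hat\zeta=N^{-1/2}$. Assumptions 1 and 2 hold. Put $h_N=(N1_{[0,1/N]}-1)/v$.

The benchmark estimate is zero exactly when one particle falls in $[0,1/N]$. This has probability at least $1/e$. Under the perturbed kernel, some particle moves with probability tending to one, and the numerator of the estimate then has an atomless conditional law. Hence $\liminf_N\Delta_{2,N}\ge1/(2e)$, and the condition $n\in\mathcal R$ cannot be removed from Theorem 1.

## 6 Conclusion

Under Assumptions 1 and 2, the effect of adaptation on the law of an estimate at a resampling stage is controlled by the tuning error and the chance of a different resampling decision, whatever the integrand. For the HS algorithm with six prior moments and no ESS ties, the effect is at most $N^{-1/2+o(1)}$. Our constants grow with the number of stages, and the logarithmic exponent grows with the number of resampling steps, so the result identifies a rate rather than a practical particle count. We have not determined whether the logarithmic factor can be removed, or whether the lower bound is attained by the specific kernel (1).

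## References

ARAK, T. V., AND A. YU. ZAITSEV (1986): *Uniform Limit Theorems for Sums of Independent Random Variables*. Trudy MIAN, 174.

BESKOS, A., A. JASRA, N. KANTAS, AND A. THIERY (2016): "On the Convergence of Adaptive Sequential Monte Carlo Methods," *Annals of Applied Probability*, 26(2), 1111–1146.

CHOPIN, N. (2004): "Central Limit Theorem for Sequential Monte Carlo Methods and its Application to Bayesian Inference," *Annals of Statistics*, 32(6), 2385–2411.

DEL MORAL, P. (2004): *Feynman–Kac Formulae*. Springer.

DEL MORAL, P., A. DOUCET, AND A. JASRA (2012): "On Adaptive Resampling Strategies for Sequential Monte Carlo Methods," *Bernoulli*, 18(1), 252–278.

DEL MORAL, P., AND M. GERBER (2026): "A Perturbation Theory for Feynman–Kac Models and Their Particle Interpretations," arXiv:2610.21587.

DEL MORAL, P., AND S. TINDEL (2005): "A Berry–Esseen Theorem for Feynman–Kac and Interacting Particle Models," *Annals of Applied Probability*, 15, 941–962.

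DU, Q., AND A. GUYADER (2021): "Variance Estimation in Adaptive Sequential Monte Carlo," *Annals of Applied Probability*, 31(3); arXiv:1909.13602.

ESSEEN, C.-G. (1966): "On the Kolmogorov–Rogozin Inequality for the Concentration Function," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5, 210–216.

GIRAUD, F., AND P. DEL MORAL (2017): "Nonasymptotic Analysis of Adaptive and Annealed Feynman–Kac Particle Models," *Bernoulli*, 23(1); arXiv:1209.5654.

GÖTZE, F., YU. S. ELISEEVA, AND A. YU. ZAITSEV (2015): "Arak Inequalities for Concentration Functions and the Littlewood–Offord Problem," arXiv:1506.09034.

HERBST, E., AND F. SCHORFHEIDE (2013): "Sequential Monte Carlo Sampling for DSGE Models," manuscript, version of June 14.

LE FAY, Y., N. CHOPIN, AND M. VIHOLA (2026): "On the Complexity of Standard and Waste-Free SMC Samplers," arXiv:2604.03352.

TAO, T., AND V. VU (2009): "Inverse Littlewood–Offord Theorems and the Condition Number of Random Discrete Matrices," *Annals of Mathematics*, 169(2), 595–632.

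VON BAHR, B., AND C.-G. ESSEEN (1965): "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$," *Annals of Mathematical Statistics*, 36(1), 299–303.

## Appendix: Proofs

### A.1 Reduction and Concentration

Put $L=\log N$. Constants $C$ may change from line to line. They never depend on $N$, $\varepsilon$, or the integrand, except through stated bounds. By enlarging $C$ in Theorems 1 and 2, we may assume that $N$ is large and $\varepsilon\le1/L$. Set $\delta=\varepsilon L+N^{-1}\le2$.

Call a sampler *restrained* if it resamples exactly on $\mathcal R$ and always has $|\hat\zeta_n-\zeta_n|\le\varepsilon$. Any sampler can be restrained by replacing each offending decision or parameter by its benchmark value. The original and restrained runs can be coupled to agree outside an event of probability $\beta_N(\varepsilon)$. It therefore suffices to prove Theorems 1 and 2 for restrained samplers, without the $\beta_N$ terms. The benchmark is itself restrained.

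By Assumption 1, all weights are at most a constant $\bar w$. Write $K_n=K_{n,\zeta_n}$ and $\hat K_n=K_{n,\hat\zeta_n}$, and define

$$
\mu_nf=\frac1N\sum_iw_n^if(\theta_n^i),\qquad\tilde\mu_nf=\mu_{n-1}(v_nf),\qquad
\lambda_n=\begin{cases}\tilde\mu_n/\tilde\mu_n1,&n\in\mathcal R,\\ \tilde\mu_n,&n\notin\mathcal R.\end{cases}
$$

Given $\mathcal F_{n-1}$, the stage-$n$ particles are independent and $\mathbb E[\mu_nf|\mathcal F_{n-1}]=\lambda_n\hat K_nf$. If $n\in\mathcal R$, they have the common conditional law $\lambda_n\hat K_n$.

Take $u=6L/c_0$ and $e_n=\min(E_{n,u}1,2)$, so that $\pi_ne_n\le CN^{-6}$. Let $\eta$ take values in a separable Banach space, with $\|\eta\|\le b$ for a function $b\le C$. Assumption 2 gives

$$
\|(K_{n,z}-K_n)\eta\|\le C(\delta\bar K_nb+e_n)\qquad\text{for }|z-\zeta_n|\le\varepsilon.\tag{A.1}
$$

Let $G_1$ be the sure event and put

$$
G_n=G_{n-1}\cap\{\tilde\mu_n1\ge1/2,\ \lambda_ne_n\le N^{-3}\}\in\mathcal F_{n-1}.
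$$

**Lemma A.1.** *For every restrained sampler the following hold. At $n=1$ only the statements about $\mu_1$ are meant.*

*(i) $\mathbb P(G_n^c)\le CN^{-3}$. For $f\ge0$, both $\mathbb E[\tilde\mu_nf;G_{n-1}]$ and $\mathbb E[\mu_nf;G_n]$ are at most $C\pi_nf$.*

*(ii) For every $p>0$ there is $C$ with the following property. Let $f$ be complex with $|f|\le1$, and put $B(f)=\sqrt{NL\pi_n|f|^2}+L$. The probability that $G_n$ occurs and one of the bounds*

$$
N|\mu f-\pi_nf|\le CB(f),\qquad\mu\in\{\tilde\mu_n,\lambda_n,\mu_n\},\tag{A.2}
$$

$$
N|\lambda_n(\hat K_n-K_n)f|\le C\delta B(f)\tag{A.3}
$$

*fails is at most $CN^{-p}$.*

We will often use the following consequence of (A.2). For $0\le b\le C$,

$$
N\lambda_nb\le C(N\pi_nb+L).\tag{A.4}
$$

**Proof.** For $n=1$ use Bernstein's inequality. Assume the lemma at stage $n-1$, for all $p$.

Since $\pi_{n-1}|v_nf|^2\le C\pi_n|f|^2$, the statements about $\tilde\mu_n$ follow at once, with $G_{n-1}$ in place of $G_n$. Taking $f=1$ controls $\tilde\mu_n1$, and division gives (A.2) for $\lambda_n$. When $\tilde\mu_n1\ge1/2$ we have $\lambda_n\le2\tilde\mu_n$. Markov's inequality for $\tilde\mu_ne_n$ now gives $\mathbb P(G_n^c)\le CN^{-3}$. Moreover,

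$$
\mathbb E[\mu_nf;G_n]\le2C_0\,\mathbb E[\tilde\mu_n\bar K_nf;G_{n-1}]\le C\pi_nf,
$$

which completes (i).

For (A.3), take an $N^{-3}$-net of the ball $|z-\zeta_n|\le\varepsilon$ with at most $CN^{3d}$ points. For a net point $z$ put $f_z=(K_{n,z}-K_n)f$. Invariance gives $\pi_nf_z=0$. By (A.1) we can write $f_z=f_z'+f_z''$, where $|f_z'|\le C\delta\bar K_n|f|$ and $|f_z''|\le Ce_n$. Then

$$
|f_z'|\le C\delta,\qquad\pi_n|f_z'|^2\le C\delta^2\pi_n|f|^2,\qquad|\pi_nf_z'|\le CN^{-6},
$$

and $|\lambda_nf_z''|\le CN^{-3}$ on $G_n$. Apply (A.2) for $\lambda_n$ to $f_z'/(C\delta)$, with exponent $p+3d$, and take a union bound. This proves (A.3) at all net points. On $G_n$, passing from $\hat\zeta_n$ to the nearest net point costs at most $CN(LN^{-3}+\lambda_ne_n)\le C\delta L$.

Finally, given $\mathcal F_{n-1}$, the variables $w_n^if(\theta_n^i)$ are independent and bounded. By (A.4), their second moments sum to at most

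$$
CN\lambda_n\bar K_n|f|^2\le C(N\pi_n|f|^2+L).
$$

Bernstein's inequality gives $N|\mu_nf-\lambda_n\hat K_nf|\le CB(f)$ with the required probability. Combining this with (A.3), and with (A.2) for $\lambda_n$ and $K_nf$, proves (A.2) for $\mu_n$. ∎

Below, "with high probability" means outside an event of probability $CN^{-3}$. That event may depend on the deterministic functions under consideration.

### A.2 Comparison of Products

Let $\mathbb A=\ell^1(\mathbb Z)$ be the complex commutative Banach algebra with convolution as product. We identify complex numbers with sequences supported at zero. For $a\in\mathbb A$, let $a_0$ be its zeroth coordinate and put $[a]=\|a-a_0\|$, which is a seminorm. Working in $\mathbb A$ will let us record exactly the contribution of a few exceptional particles.

Put $\kappa_n=2+\frac32|\mathcal R\cap\{1,\dots,n\}|$.

**Lemma A.2.** *For every $A>0$ there is $C$ such that the following hold for every restrained sampler.*

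*($P_n$) If $n\in\mathcal R\cup\{1\}$ and $g:\Theta\to\mathbb A$ satisfies $\|g\|\le1$ and $N\pi_n[g]\le AL^2$, then*

$$
\Big\|(\mathbb E-\mathbb E^\circ)\prod_ig(\theta_n^i)\Big\|\le C\delta L^{\kappa_n}.
$$

*($Q_n$) If $n\le T$ and $\ell:\Theta\to\mathbb A$ satisfies $\|\ell\|\le A$, $\|e^{s\ell}\|\le1$ for all $s\ge0$, and $N\pi_n(\|\ell\|^2+[\ell])\le AL^2$, then*

$$
\big\|(\mathbb E-\mathbb E^\circ)\exp(N\mu_n\ell)\big\|\le C\delta L^{\kappa_n}.
$$

**Proof.** Statement ($P_1$) is trivial. The following two steps, each valid for all $A$, complete an induction.

*Step 1. If $n_0$ is the largest element of $\mathcal R\cup\{1\}$ not exceeding $n$, then ($P_{n_0}$) implies ($Q_n$).*

Set $g_n(\theta,w)=e^{w\ell(\theta)}$, $f_n=\ell_0$, and $b_n=[\ell]+\bar w^2\|\ell\|^2$, where we take $\bar w=\prod_j\max(1,\sup v_j)$. For $j=n,\dots,n_0+1$ define

$$
g_{j-1}(\theta,w)=\int K_j(\theta,dy)\,g_j\big(y,wv_j(\theta)\big),\qquad f_{j-1}=v_jK_jf_j,\qquad b_{j-1}=v_jK_jb_j.
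$$

Then $\|g_j\|\le1$, and $f_j$ and $b_j$ are bounded scalar functions. Taylor's formula gives $\|e^{s\ell}-1-s\ell\|\le s^2\|\ell\|^2/2$ for $s\ge0$. Together with Jensen's inequality and $\pi_{j-1}(v_jK_jf)=\pi_jf$, this yields, for $0\le w\le\bar w$,

$$
\|g_j(\theta,w)-1-wf_j(\theta)\|\le wb_j(\theta),\qquad N\pi_j(|f_j|^2+b_j)\le CL^2.\tag{A.5}
$$

We need an elementary inequality. If $a_i$ and $a_i'=a_i+d_i$ lie in the unit ball of $\mathbb A$, then

$$
\Big\|\prod_ia_i'-\prod_ia_i\Big\|\le\Big\|\sum_id_i\Big\|+\sum_i\|d_i\|\max\big(\|a_i-1\|,\|a_i'-1\|\big).\tag{A.6}
$$

To see this, put $a_i(s)=a_i+sd_i$ and integrate over $s\in[0,1]$ the identity

$$
\frac d{ds}\prod_ia_i(s)=\Big(\sum_id_i\Big)\prod_la_l(s)+\sum_id_i\big(1-a_i(s)\big)\prod_{l\ne i}a_l(s).
$$

Let $M_j=\prod_ig_j(\theta_j^i,w_j^i)$ and fix $n_0<j\le n$. Put

$$
a_i=K_jg_j(\cdot,\tilde w_j^i)(\theta_{j-1}^i),\qquad a_i'=\hat K_jg_j(\cdot,\tilde w_j^i)(\theta_{j-1}^i).
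$$

Stage $j$ does not resample, so $M_{j-1}=\prod_ia_i$ and $\mathbb E[M_j|\mathcal F_{j-1}]=\prod_ia_i'$. By (A.1) and (A.3)–(A.5), with high probability,

$$
\Big\|\sum_id_i\Big\|\le N|\lambda_j(\hat K_j-K_j)f_j|+CN\lambda_j(\delta\bar K_jb_j+e_j)\le C\delta L^2.
$$

Next put $\psi=\bar K_j(|f_j|+b_j)$. This function is bounded and $N\pi_j\psi^2\le CL^2$. Assumption 2(i) bounds the maximum in (A.6) by $C\psi(\theta_{j-1}^i)$. Also, (A.1) gives $\|d_i\|\le C\tilde w_j^i(\delta\psi+e_j)(\theta_{j-1}^i)$. With high probability, the second sum in (A.6) is therefore at most

$$
CN\lambda_j(\delta\psi^2+e_j)\le C\delta L^2.
$$

Since $\|M_j\|\le1$, it follows that $\|\mathbb EM_n-\mathbb EM_{n_0}\|\le C\delta L^2$. Under the benchmark the $d_i$ vanish, so $\mathbb E^\circ M_n=\mathbb E^\circ M_{n_0}$. Finally, $M_n=\exp(N\mu_n\ell)$, and ($P_{n_0}$) applies to $g_{n_0}(\cdot,1)$ because $[g_{n_0}(\cdot,1)]\le b_{n_0}$. This proves ($Q_n$).

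*Step 2. If $n\in\mathcal R$, then ($Q_{n-1}$) implies ($P_n$).*

Multiply $g$ by a scalar of modulus one so that $\pi_ng_0=1-\gamma\in[0,1]$. Then $\pi_n|g_0-1|^2\le2\gamma$. Define

$$
a=\lambda_nK_ng,\qquad\hat a=\lambda_n\hat K_ng,\qquad D=\sqrt{N\gamma L}+L+N\pi_n[g].
$$

Both $a$ and $\hat a$ lie in the unit ball, and $\mathbb E\prod_ig(\theta_n^i)=\mathbb E\hat a^N$. Write $g=1+(g_0-1)+(g-g_0)$. Apply (A.2) and (A.3) to the second term, and (A.1) and (A.4) to the third. With high probability,

$$
N\|a-(1-\gamma)\|\le CD,\qquad N\|\hat a-a\|\le C\delta D.\tag{A.7}
$$

On this event $\|\hat a\|^N\le\exp(-N\gamma+CD)$. Hence, for every $g$ with $\|g\|\le1$,

$$
\Big\|\mathbb E\prod_ig(\theta_n^i)\Big\|\le\exp\Big\{-\frac N2\big(1-|\pi_ng_0|\big)+C\big(L+N\pi_n[g]\big)\Big\}+CN^{-3}.\tag{A.8}
$$

If $N\gamma\ge C_1L^2$ for a sufficiently large $C_1$, then (A.8) for the two samplers proves ($P_n$). So assume $N\gamma<C_1L^2$. Then $D\le CL^2$, and (A.7) gives $\|\mathbb E\hat a^N-\mathbb Ea^N\|\le C\delta L^2$. It remains to compare $\mathbb Ea^N$ with $\mathbb E^\circ a^N$.

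We remove the normalization in $\lambda_n$ by the classical device of Poissonization. Put

$$
s=\tilde\mu_n1,\qquad\ell_{\xi,\vartheta}=\xi(e^{\mathrm i\vartheta}K_ng-1),\qquad\xi>0,\ |\vartheta|\le\pi.
$$

When $s>0$ we have $N\tilde\mu_n\ell_{\xi,\vartheta}=N\xi s(e^{\mathrm i\vartheta}a-1)$. Expanding the exponential shows that, for any compact interval $\Xi\subset(0,\infty)$,

$$
\int_\Xi\int_{-\pi}^\pi e^{-\mathrm iN\vartheta}\exp(N\tilde\mu_n\ell_{\xi,\vartheta})\,\frac{N\,d\vartheta\,d\xi}{2\pi\xi}=a^N\int_\Xi\frac{(N\xi s)^Ne^{-N\xi s}}{(N-1)!}\,\frac{d\xi}\xi.\tag{A.9}
$$

With high probability, $|s-1|\le C\sqrt{L/N}$ and $\|a-1\|\le CL^2/N$. On that event we make two truncations.

First, the measure on the right of (A.9) is the Gamma law with shape $N$ and rate $Ns$. By Chernoff's bound, for large $C_2$ it gives mass $1-O(N^{-3})$ to $\Xi=\{|\xi-1|\le C_2\sqrt{L/N}\}$.

Second, the integrand on the left has norm at most $\exp\{N\xi s(\cos\vartheta-1+\|a-1\|)\}$. For large $C_3$ this is at most $e^{-L^2}$ when $\xi\in\Xi$ and $|\vartheta|>C_3L/\sqrt N$.

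Thus, with high probability, $a^N$ is within $CN^{-3}$ of the left side of (A.9) restricted to $\xi\in\Xi$ and $|\vartheta|\le C_3L/\sqrt N$. This rectangle has mass at most $CL^{3/2}$ under $N\,d\vartheta\,d\xi/(2\pi\xi)$. Since $\|K_ng\|\le1$, we have $\|e^{x\ell_{\xi,\vartheta}}\|\le1$ for all $x\ge0$. The exceptional event therefore contributes at most $CL^{3/2}N^{-3}$ to expectations.

On the rectangle,

$$
\|\ell_{\xi,\vartheta}\|\le2\big(|\vartheta|+K_n\|g-1\|\big),\qquad[\ell_{\xi,\vartheta}]\le2K_n[g].
$$

Also $\pi_n\|g-1\|^2\le4\gamma+2\pi_n[g]\le CL^2/N$. Hence $v_n\ell_{\xi,\vartheta}$ satisfies the hypotheses of ($Q_{n-1}$), uniformly on the rectangle, with a larger $A$. Integrating gives

$$
\|\mathbb Ea^N-\mathbb E^\circ a^N\|\le CL^{3/2}\delta L^{\kappa_{n-1}}=C\delta L^{\kappa_n}.\qquad∎
$$

### A.3 Arithmetic Structure

Let $r=\lceil2\log_2N\rceil$. For $\omega\in\mathbb Z^r$ write

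$$
\mathcal P_l(\omega)=\Big\{\sum_jn_j\omega_j:\ n_j\in\mathbb Z,\ |n_j|\le l\Big\}.
$$

Parts (i) and (ii) of the next lemma are a variant of Arak's structure theorem (Arak and Zaitsev, 1986, Chapter II, Theorem 3.3).

**Lemma A.3.** *Let $F$ be a probability law on $\mathbb Z$ with characteristic function $\hat F$. There are integers $\tau\ge0$ and $x_0$, and a vector $\omega\in\mathbb Z^r$, such that:*

*(i) $F\{y:\operatorname{dist}(y-x_0,\mathcal P_1(\omega))>\tau\}\le10L^2/N$.*

*(ii) If $\tau\ge1$, then for every $A>0$ the set $\{|t|\le1/\tau:N(1-|\hat F(t)|)\le AL\}$ has Lebesgue measure at most $C/(\tau N^2)$, where $C$ depends only on $A$.*

*(iii) The positive elements of $\mathcal P_{2N}(\omega)$ are covered by at most $r$ intervals $[y_j,\Gamma y_j]$, where $y_j>0$ and $\Gamma=r(2rN)^r$.*

**Proof.** Let $H$ and $H'$ be independent with law $F$. Let $\tau$ be the least nonnegative integer for which some $\omega\in\mathbb Z^r$ satisfies

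$$
\mathbb P\big(\operatorname{dist}(H-H',\mathcal P_1(\omega))>\tau\big)\le10L^2/N.
$$

Such an integer exists, as one sees by taking $\omega=0$. Fixing a suitable value $H'=x_0$ gives (i).

For (ii), take a Poisson process on $[0,1]$ with rate $N/L$ and independent marks distributed as $H-H'$. Let $Z$ be the sum of the marks, each multiplied by an independent random sign. Then

$$
\mathbb Ee^{\mathrm itZ}=\exp\{-(N/L)(1-|\hat F(t)|^2)\}.
$$

Scan the marks in time order. Select a mark if it is at distance at least $\tau$ from every $\{-1,0,1\}$-combination of the marks already selected. Stop after $r$ selections. By minimality of $\tau$, selections occur at rate at least $10L$ until we stop. The probability of fewer than $r$ selections is thus at most

$$
\mathbb P(\operatorname{Poisson}(10L)<r)\le e^{r-10L(1-1/e)}\le eN^{-3}.
$$

If $r$ marks are selected, their $2^r$ signed sums are at mutual distance at least $2\tau$. This follows by considering the last position at which two sign vectors differ. Conditioning on the marks and on all other signs shows that $Z$ falls in any given interval of length $\tau$ with probability at most $2^{-r}+eN^{-3}\le CN^{-2}$. Consequently,

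$$
\tau\int e^{-\tau^2t^2/2}\,\mathbb Ee^{\mathrm itZ}\,dt=\sqrt{2\pi}\,\mathbb Ee^{-Z^2/(2\tau^2)}\le CN^{-2}.
$$

The integrand is positive, and it is at least $e^{-1/2-2A}$ on the set in (ii). This proves (ii).

For (iii), let $y_1$ be the least positive element of $\mathcal P_{2N}(\omega)$, and let $y_{j+1}$ be the least element exceeding $\Gamma y_j$, as long as these exist. Suppose that $y_{r+1}$ exists. The coefficient vectors of $y_1,\dots,y_{r+1}$ lie in $\mathbb Z^r$ and have entries bounded by $2N$. Cramer's rule gives a nontrivial integer relation $\sum_jc_jy_j=0$ with $|c_j|\le(2rN)^r$. The largest $j$ with $c_j\ne0$ is at least 2, and it satisfies $y_j\le r(2rN)^ry_{j-1}$. This is a contradiction. ∎

### A.4 Proof of Theorem 1

Let $n\in\mathcal R$ and $S=\sum_ih(\theta_n^i)=N\bar h_{n,N}$. The functions $2^{-j}\lfloor2^jh\rfloor$ increase to $h$, so the corresponding events $\{S\le x\}$ decrease to the event for $h$. After rescaling, it suffices to treat integer-valued $h$ and $x\in\mathbb Z+\frac12$. We must bound $(\mathbb E-\mathbb E^\circ)\operatorname{sgn}(S-x)$.

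Apply Lemma A.3 to the law of $h$ under $\pi_n$. By shifting $h$ and $x$ we may assume that $x_0=0$. Put $\sigma=\max(\tau,1/(2N))$.

*Step 1: Anti-concentration.* We claim that, under either sampler,

$$
\mathbb P(|S-x|<N\sigma)\le C/N.\tag{A.10}
$$

If $\tau=0$ the event is empty. If $\tau\ge1$, we use the inequality of Esseen (1966), valid for every real random variable:

$$
\sup_y\mathbb P(y\le S\le y+\tau)\le C\tau\int_{-1/\tau}^{1/\tau}|\mathbb Ee^{\mathrm itS}|\,dt.
$$

By (A.8) with the scalar function $g=e^{\mathrm ith}$, the integrand is at most $CN^{-3}$ outside the set in Lemma A.3(ii), provided that $A$ is large. The right side is therefore at most $CN^{-2}$. Covering by $2N$ intervals gives (A.10).

*Step 2: Reduction to few scales.* Let

$$
\Theta'=\{\theta:\operatorname{dist}(h(\theta),\mathcal P_1(\omega))\le\tau\}.
$$

Write $S=S'+S''$, where $S'$ sums over the particles in $\Theta'$. Always $S'\in\mathcal P_N(\omega)+[-N\sigma,N\sigma]$.

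For $y\in\mathbb R$, let $y^*$ be the nearest point of $\mathcal D=\mathcal P_N(\omega)+[-2N\sigma,2N\sigma]$, taking the smaller one in a tie. If $y\notin\mathcal D$, then $y^*$ is a boundary point of $\mathcal D$. In that case $|S'-y^*|\ge N\sigma$, and $S'$ does not lie between $y$ and $y^*$.

Define $Z=S'-(x-S'')^*$. It follows that $\operatorname{sgn}Z=\operatorname{sgn}(S-x)$, and that either $Z=S-x$ or $|Z|\ge N\sigma$. Moreover, $Z\in\mathcal P_{2N}(\omega)+[-3N\sigma,3N\sigma]$. By Lemma A.3(iii), either $|Z|\le6N\sigma$ or $|Z|\in[y_j/2,2\Gamma y_j]$ for some $j$.

Now put

$$
J=\Big[\frac1{6N^2\sigma},\frac1\sigma\Big]\cup\bigcup_j\Big[\frac1{2N\Gamma y_j},\frac{2N}{y_j}\Big],\qquad s_J(z)=\frac2\pi\int_J\frac{\sin tz}t\,dt.
$$

The set $J$ is deterministic and has at most $r+1$ components. Since $\log\Gamma\le CL^2$, it satisfies $\int_Jdt/t\le CL^3$. If $|Z|\ge N\sigma$, then $J\supset[1/(N|Z|),N/|Z|]$.

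For $z\ne0$ and $0<t_1<t_2\le\infty$ we have

$$
\operatorname{sgn}z=\frac2\pi\int_0^\infty\frac{\sin tz}t\,dt,\qquad\Big|\int_{t_1}^{t_2}\frac{\sin tz}t\,dt\Big|\le\min\Big(2,\frac2{t_1|z|}\Big).
$$

Hence $|s_J|\le CL$ everywhere. Suppose that $|Z|\ge N\sigma$. The omitted frequencies below $1/(N|Z|)$ contribute at most $1/N$. Those above $N/|Z|$ form at most $r+2$ intervals, each contributing at most $2/N$. Together with (A.10), this gives, under either sampler,

$$
\mathbb E|s_J(Z)-\operatorname{sgn}(S-x)|\le CL/N.\tag{A.11}
$$

*Step 3: Comparison at each frequency.* Define $g_t:\Theta\to\mathbb A$ as follows. On $\Theta'$ it is the scalar $e^{\mathrm ith(\theta)}$. Off $\Theta'$ it is the unit mass at the integer $h(\theta)$. Then $\|g_t\|=1$ and $N\pi_n[g_t]\le10L^2$.

The $l$-th coordinate of $\prod_ig_t(\theta_n^i)$ is $e^{\mathrm itS'}1\{S''=l\}$. By ($P_n$),

$$
\big|(\mathbb E-\mathbb E^\circ)e^{\mathrm itZ}\big|=\Big|\sum_{l\in\mathbb Z}e^{-\mathrm it(x-l)^*}(\mathbb E-\mathbb E^\circ)\big(e^{\mathrm itS'}1\{S''=l\}\big)\Big|\le C\delta L^{\kappa_n}.
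$$

Integrating over $J$ against $dt/t$ and using (A.11), we obtain

$$
|(\mathbb E-\mathbb E^\circ)\operatorname{sgn}(S-x)|\le C\delta L^{\kappa_n+3}+CL/N\le C(\varepsilon+N^{-1})L^\kappa.\qquad∎
$$

### A.5 Proof of Theorem 2

Write $h=h'+h''$ with $h'=h1\{|h|\le\sqrt N\}$. Statement ($Q_n$) with $\ell=\mathrm ih'/\sqrt N$ gives

$$
\big|(\mathbb E-\mathbb E^\circ)e^{\mathrm i\sqrt N\mu_nh'}\big|\le C\delta L^{\kappa_n}.
$$

Since $\pi_nh=0$, we have $\sqrt N|\pi_nh'|\le A$. By (A.2), with high probability, $\sqrt N|\mu_nh'|\le CL$ and $|\mu_n1-1|\le C\sqrt{L/N}$. On this event,

$$
\sqrt N|\bar h_{n,N}-\mu_nh'|\le CL^{3/2}N^{-1/2}+2\sqrt N\mu_n|h''|.
$$

By Lemma A.1(i), the expectation of the last term on $G_n$ is at most

$$
C\sqrt N\pi_n|h''|\le C\pi_n\big(h^21\{|h|>\sqrt N\}\big).
$$

These bounds hold under both samplers, and the theorem follows. ∎

### A.6 Proof of Theorem 3

*Step 1: One block update.* Fix a stage and write $\pi=\pi_n$, extended by zero outside $\Theta$. Its covariance matrix is positive definite because $\pi$ has a density. On a small ball $U$ around $\zeta_n$, the covariance matrices in (1) therefore have eigenvalues in a compact subset of $(0,\infty)$.

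Let $q_z(x,y)$ be the density (1), where $y$ agrees with $x$ outside block $b$. Let $\varphi_z$ be one of its Gaussian components, and let $\xi$ be $y_b$ minus the mean of that component. For some $c'>0$ and all $z\in U$,

$$
\varphi_z\le Ce^{-2c'|\xi|^2},\qquad|\nabla_z\varphi_z|\le C(1+|\xi|^2)\varphi_z.\tag{A.12}
$$

Let $\bar q(x,\cdot)$ be the equal mixture of two spherical Gaussian densities centered at $x_b$ and at $0$. Choose their variance so large that $(1+|\xi|^2)e^{-c'|\xi|^2}\le C\bar q$ for each component. Separating the cases $|\xi|^2\le u$ and $|\xi|^2>u$ gives

$$
q_z\le C\bar q,\qquad|\nabla_zq_z|\le Cuq_z+Ce^{-c'u}\bar q\qquad(u\ge1).\tag{A.13}
$$

Put

$$
j_z(x,y)=\min\{\pi(x)q_z(x,y),\ \pi(y)q_z(y,x)\},
$$

and define $\bar j$ in the same way from $\bar q$. Then $j_z\le C\bar j$. Along a segment in $U$, the function $j_z$ is Lipschitz, and almost everywhere its derivative is that of a term attaining the minimum. Hence

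$$
|j_z-j_{z'}|\le Cu|z-z'|\bar j+Ce^{-c'u}\{\pi(x)\bar q(x,y)+\pi(y)\bar q(y,x)\}.
$$

For $\pi(x)>0$, the accepted part of the MH kernel is $j_z(x,y)dy_b/\pi(x)$. Let $E_u'$ be the kernel obtained in the same way from the last term of the display. Then $\pi E_u'1\le Ce^{-c'u}$, and the two rejection probabilities differ by at most $Cu|z-z'|+E_u'1$.

Let $\bar K$ be the average of $I$ and the MH kernel with proposal $\bar q$, and let $E_u=E_u'+(E_u'1)I$. The inequalities of Assumption 2 then hold wherever $\pi(x)>0$. Where $\pi(x)=0$, they hold with $E_u=0$, by our acceptance convention and (A.13) with $u=1$.

*Step 2: Composition.* Suppose that two families $K_z^1$ and $K_z^2$ satisfy Assumption 2 for the same target. Telescoping shows that their product satisfies it with

$$
\bar K=\bar K^1\bar K^2,\qquad E_u=C(E_u^1\bar K^2+\bar K^1E_u^2).
$$

Thus Assumption 2 holds for the complete mutation step.

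We record two further bounds. Put $V(x)=1+|x|^2$. Since $q_z\le C\bar q$, each block update satisfies

$$
K_zV^s\le CV^s\qquad(1\le s\le3,\ z\in U),\tag{A.14}
$$

and so does the complete mutation step.

By (A.12), the derivative of $j_z$ along a unit direction is at most $C(1+|x|^2+|y|^2)\pi(x)\bar q(x,y)$ in absolute value. A block update from $x$ therefore changes in total variation by at most $C|z-z'|V(x)$. At $\pi(x)=0$ the same follows from (A.13). Let $\mathbf K_z(x,\cdot)$ be the law of the whole sequence of block updates in a mutation step. Telescoping and (A.14) give

$$
\|\mathbf K_z(x,\cdot)-\mathbf K_{z'}(x,\cdot)\|_{TV}\le C|z-z'|V(x).\tag{A.15}
$$

*Step 3: Means and covariances.* Run the restrained sampler with radius $1/L$. Let $\hat\zeta_n$ now denote the value that the rule of Section 3.3 proposes along this run. Write $X\approx x$ if $|X-x|\le CLN^{-a}$ outside an event of probability $CN^{-a}$. It suffices to prove, for every $n$, that

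$$
\hat\zeta_n\approx\zeta_n,\qquad ESS_n/N\approx1/\mathbb E\tilde W_n^2.\tag{A.16}
$$

Indeed, for large $N$, (A.16) and the no-tie condition imply that nothing is overruled outside an event of probability $CN^{-a}$. Off that event the restrained and original runs coincide.

Let $\psi$ be a monomial of degree one or two in $\theta$, and put $B=N^{1-a}$. Since $\pi_n|\psi|^{m/2}<\infty$,

$$
\pi_n(|\psi|1\{|\psi|>B\})\le CB^{1-m/2}=CN^{-2a},
$$

$$
N^{-1}\pi_n(\psi^21\{|\psi|\le B\})\le CN^{-1}B^{(2-m/2)_+}\le CN^{-2a}.
$$

Apply (A.2) to $\psi1\{|\psi|\le B\}/B$, and apply Lemma A.1(i) with Markov's inequality to the remainder. This gives $\tilde\mu_n\psi\approx\pi_n\psi$. Since $\tilde\mu_n1\approx1$, the mean and covariance components of $\hat\zeta_n$ satisfy (A.16).

*Step 4: An unweighted moment bound.* Put $\bar V_{n,s}=N^{-1}\sum_iV^s(\theta_n^i)$. On $G_n$ each resampling probability is at most $C/N$, so (A.14) gives $\mathbb E[\bar V_{n,s}|\mathcal F_{n-1}]\le C\bar V_{n-1,s}$. For $s=\min(m/2,2)$ it follows that $\mathbb E[\bar V_{n,s};G_n]\le C$.

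The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iY_i|^s\le2\sum_i\mathbb E|Y_i|^s$ for independent centered $Y_i$ and $1\le s\le2$. Applied conditionally, it gives

$$
\mathbb P\big(\{\bar V_{n,1}>C\bar V_{n-1,1}+1\}\cap G_n\big)\le CN^{1-s}\le CN^{-a}.
$$

The same inequality controls $\bar V_{1,1}$. Thus $\max_n\bar V_{n,1}\le C$ outside an event of probability $CN^{-a}$.

*Step 5: Scales and effective sample sizes.* We prove by induction that $\hat c_{n+1}\approx c_{n+1}$ and that

$$
\frac1N\sum_i\varphi(\theta_n^i,w_n^i)\approx\mathbb E\varphi(X_n,W_n)\qquad\text{for each fixed bounded }\varphi.\tag{A.17}
$$

For $n=1$ this follows from $\hat c_2=c_2$ and Hoeffding's inequality. Assume it at stage $n-1$. The weights are bounded, so the hypothesis and Step 3 give (A.16) at stage $n$.

Consider the particle average of a bounded function of $w_n^i$ and of the stage-$n$ path of block updates, including its starting point. By Hoeffding's inequality, with high probability it is within $C\sqrt{L/N}$ of its conditional mean given $\mathcal F_{n-1}$. By (A.15), replacing the tuning parameter by $\zeta_n$ changes that mean by at most $C|\hat\zeta_n-\zeta_n|\bar V_{n-1,1}$ on $G_n$. This quantity is $\approx0$ by Step 4.

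After the replacement, the conditional mean is an average of a fixed bounded function of $(\theta_{n-1}^i,w_{n-1}^i)$. If $n\in\mathcal R$, it is instead a ratio of two such averages, with denominator $\tilde\mu_n1\approx1$. The induction hypothesis applies to these averages. Invariance gives $\mathbb E[\tilde W_nf(X_{n-1})]=\pi_nf$, so their limit is the corresponding expectation for the single particle of Section 3.3.

This proves (A.17) and $\hat R_n\approx R_n$. Since $\chi$ is Lipschitz, $\hat c_{n+1}\approx c_{n+1}$, which completes the induction.

We have established (A.16), and hence the bound on $\beta_N$. Theorem 1 gives the bound on $\Delta_{n,N}$. If $\hat\zeta_n=\zeta_n$, the same argument applies with no tuning error. ∎
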